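# Square-Root-Size Linear Approximation to Joint Chance Constraints with Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operators of power grids and supply networks must meet several uncertain requirements at once, often knowing only past observations. Wasserstein joint chance constraints model this task, but they are nonconvex and are usually replaced by safe linear approximations. For $P$ requirements with uncertain right-hand sides, $N$ samples and risk level $\epsilon$, the Strengthened and Faster Linear Approximation (SFLA) of Zhou, Xia, Yang and Morstyn uses about $kP$ constraints, where $k=\lfloor\epsilon N\rfloor$. We show that linear growth in $k$ is unnecessary. For every fixed $P$, the feasible region of SFLA with its default hyperparameter has an exact linear description with $\sqrt k$ constraints and variables, up to a factor polynomial in $\log k$ and the bit precision of the data.

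The exponent $1/2$ is optimal among all safe linear approximations that are no more conservative than SFLA. Under an additional, checkable condition on the data, the size can be made polynomial in $P$ and polylogarithmic in $k$.

## 1. Introduction

Generation schedules and capacity plans are fixed before supply and demand are known. A chance constraint limits the probability that such a plan fails. When only samples of the uncertainty are available, one can impose this limit on every distribution close to the empirical one:

$$
\min_{x\in\mathcal X}\ c(x)\qquad\text{s.t.}\qquad \sup_{\mathbb P\in\mathcal F_N(\theta)}\mathbb P[\xi\notin\mathcal S(x)]\le\epsilon. \tag{1}
$$

Here $\mathcal X\subset\mathbb R^L$ is compact, $\epsilon\in(0,1)$, and $\mathcal F_N(\theta)$ is the 1-Wasserstein ball of radius $\theta>0$ around the empirical distribution of $\xi_1,\dots,\xi_N\in\mathbb R^K$. We study right-hand-side uncertainty,

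$$
\mathcal S(x)=\{\xi : a_p^\top x\le b_p^\top\xi+d_p,\ p\in[P]\},\qquad b_p\neq0 .
$$

Problem (1) has exact mixed-integer reformulations (Xie 2021, Ho-Nguyen et al. 2022, Chen et al. 2024). Chen et al. (2023) introduced a family of safe linear approximations, denoted LA, with about $NP$ constraints. Its default member is a worst-case conditional value-at-risk (W-CVaR) constraint. The closest work to ours is that of Zhou et al. (2024). They prove that their SFLA is safe and contains LA, although it has only $kP+P+1$ constraints besides sign restrictions. Later work reduces conservativeness through scenario scaling (Chen and Jiang 2026) or sequences of CVaR-sized programs (Wang et al. 2026). These formulations all grow at least linearly in $k$.

The number of inequalities matters especially in bilevel models, one of the applications of SFLA. When a lower level is replaced by its optimality conditions, each inequality creates a complementarity condition, whereas an equation creates none. We therefore ask how many inequalities the guarantee of SFLA requires.

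This is a question about extended formulations (Yannakakis 1991). Polygons with $n$ vertices can be described with $O(n^{2/3})$ inequalities (Shitov 2020), and may need $\Omega(\sqrt n)$ (Fiorini et al. 2012). Order $\sqrt n$ suffices for polygons if a difference of two linear programs is allowed (Black et al. 2026). It also suffices for random polytopes with $n$ vertices in fixed dimension (Kwan et al. 2022). However, the SFLA region can have order $k^{P-1}$ vertices and facets. For $P\ge3$, even the square root of that number gives no improvement on SFLA.

The contributions of this paper are as follows.

1. We construct a *Shared-Slot Linear Approximation* (SSLA) with exactly the feasible region of SFLA. For fixed $P$ and the default or any binary hyperparameter, its size is $\sqrt k$ times a polynomial in $\log k$ and the data precision (Theorem 1). No distributional assumption is needed, and neither $\epsilon$ nor $\theta$ is perturbed.
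2. We prove that the exponent $1/2$ is optimal for every $P\ge2$, even if any region between LA and the exact region is accepted (Theorem 2).
3. We give a condition under which $O(P^3\delta^{-2}\log^2(2k))$ constraints suffice, where $\delta$ is a margin computed from one feasible point (Theorem 3).

Section 2 recalls the existing formulations. Section 3 presents SSLA and the lower bound, Section 4 treats instances with a margin, and Section 5 concludes. Proofs are in the Appendix.

## 2. Problem Formulation

With $\|\cdot\|_*$ the dual of the transport norm, write

$$
y_p=\frac{d_p-a_p^\top x}{\|b_p\|_*},\qquad \zeta_{ip}=-\frac{b_p^\top\xi_i}{\|b_p\|_*},\qquad f_i(y)=\min_{p\in[P]}(y_p-\zeta_{ip}).
$$

We assume $k=\lfloor\epsilon N\rfloor\ge1$ and write $\log$ for the base-2 logarithm.

### 2.1. Exact Reformulation

By Chen et al. (2024), the chance constraint in (1) holds if and only if

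$$
\epsilon Ns-\sum_{i\in[N]}\big(s-f_i(y)^+\big)^+\ge\theta N\quad\text{for some } s\ge0. \tag{2}
$$

Equivalently, the $\epsilon N$ smallest values $f_i(y)^+$ sum to at least $\theta N$, with the last one counted fractionally. Let $\mathcal X_{\rm Exact}$ be the set of $x\in\mathcal X$ satisfying (2).

### 2.2. Convex Inner-Approximations

For $\kappa\in[0,1]^N$, the region $\mathcal X_{\rm LA}(\kappa)$ is obtained by replacing $f_i^+$ with $\kappa_if_i$ in (2). The default is $\kappa=\mathbf 1$. Binary vectors are also important: every point of $\mathcal X_{\rm Exact}$ lies in $\mathcal X_{\rm LA}(\kappa)$ for $\kappa_i=1\{f_i(y)\ge0\}$.

Let $\tau_p$ be the $(k+1)$-th largest of $\zeta_{1p},\dots,\zeta_{Np}$, and let $[N]_p=\{i:\zeta_{ip}>\tau_p\}$. SFLA is the system

$$
\begin{aligned}
&s\ge0,\quad r\ge0,\quad \epsilon Ns-\textstyle\sum_i r_i\ge\theta N,\\
&\kappa_i(y_p-\zeta_{ip})\ge s-r_i && i\in[N]_p,\ p\in[P],\\
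&y_p-\tau_p\ge s && p\in[P].
\end{aligned}\tag{3}
$$

Theorems 1 and 2 of Zhou et al. (2024) state that its $x$-feasible region satisfies, for every $\kappa\in[0,1]^N$,

$$
\mathcal X_{\rm LA}(\kappa)\subseteq\mathcal X_{\rm SFLA}(\kappa)\subseteq\mathcal X_{\rm Exact}. \tag{4}
$$

A *linear description* of a subset of $\mathcal X$ is a linear system in $x$ and ancillary variables that, together with $x\in\mathcal X$, projects onto that subset. Its *size* is its number of inequalities, sign restrictions included.

## 3. Shared-Slot Linear Approximation

### 3.1. Derivation and Formulation

Eliminating $r$ from (3) leaves a sum of maxima. For $c_1,\dots,c_n\in\mathbb R^m$ with $m\ge2$, we therefore consider

$$
H(z)=\sum_{i\in[n]}\max_{p\in[m]}(c_{ip}-z_p)=\max_\sigma \ell_\sigma(z),\qquad \ell_\sigma(z)=\sum_{i\in[n]}\big(c_{i\sigma(i)}-z_{\sigma(i)}\big).
$$

Here $\sigma:[n]\to[m]$ ranges over all *assignments* of samples to rows.

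Consider the nonzero values among $|(c_{ip}-c_{iq})-(c_{i'p}-c_{i'q})|$. The *precision* of the data is the least integer $B\ge1$ such that the largest of these values is less than $2^B$ times the smallest. If there are none, $B=1$. For fixed-point data, $B$ is at most the word length plus a constant.

**Proposition 1.** *Let $c_1,\dots,c_n\in\mathbb R^m$ have precision $B$. There are an integer*

$$
M\le m^{O(m^2)}(B+2)^{2m+2}\sqrt n\,\log(2n)
$$

*and vectors $v(\sigma)\in\mathbb R^M_+$ with the following property. For every $z\in\mathbb R^m$ there exist $z'\le z$ and $\lambda\in\mathbb R_+^M$ such that*

$$
H(z)-\ell_\sigma(z')=v(\sigma)^\top\lambda\qquad\text{for all }\sigma .
$$

The construction has three steps.

- A dyadic search discards clearly dominated rows for whole blocks of samples. At a given $z$, only a few blocks of roughly $\sqrt n$ samples need individual treatment.
- All blocks use one common pool of variables, the *slots*, for that treatment. Sharing the slots introduces errors.
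- For any assignment, all but a few blocks have enough slack in the discarded rows to absorb these errors exactly. A code makes the errors vanish on the remaining blocks.

Sharing terms between blocks and absorbing the error in slack is an idea of Shitov (2014) for polygons. Kwan et al. (2022) extended it to random polytopes by coloring well-separated blocks. Our search resembles a range tree (Bentley 1980), and the code is that of Kautz and Singleton (1964). The new elements are the sharing of samples instead of vertices, and a comparison of blocks (Lemmas 2–4) that supplies the slack for arbitrary data. These keep the exponent at $1/2$ in every fixed dimension.

To apply Proposition 1, let $\Gamma_i=\{p:i\in[N]_p\}$. Partition the samples with $\Gamma_i\neq\emptyset$ and $\kappa_i>0$ into *groups* $U$ on which $(\kappa_i,\Gamma_i)$ has a constant value $(\kappa_U,\Gamma_U)$. Let $n_0$ count the samples with $\Gamma_i\ne\emptyset$ and $\kappa_i=0$.

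Put $\zeta_{i0}=0$. Each group defines $H^U$, $\ell^U_\sigma$ and $v^U$ through the data $c_i=(\zeta_{ip})_{p\in\{0\}\cup\Gamma_U}$, $i\in U$. SSLA is the system

$$
\begin{aligned}
&s\ge0,\quad (\epsilon N-n_0)s-\textstyle\sum_U\kappa_Uh_U\ge\theta N,\\
&y_p-\tau_p\ge s && p\in[P],\\
&z^U_0\le0,\quad z^U_p\le y_p-s/\kappa_U && \text{all }U,\ p\in\Gamma_U,\\
&\lambda^U\ge0,\quad h_U-\ell^U_\sigma(z^U)=v^U(\sigma)^\top\lambda^U && \text{all }U,\ \sigma .
\end{aligned}\tag{5}
$$

Only a maximal linearly independent subset of the equations is kept. We denote the $x$-feasible region of (5) by $\mathcal X_{\rm SSLA}(\kappa)$.

### 3.2. Key Properties and Practical Relevance

#### 3.2.1. Size, Safety and No Extra Conservativeness

Let $g$ be the number of groups and $D=\max\{1,\max_i|\Gamma_i|\}\le P$. Let $B$ be the precision of the vectors $(\zeta_{i0},\dots,\zeta_{iP})$, $i\in[N]$.

**Theorem 1.** *For every instance and every $\kappa\in[0,1]^N$,*

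$$
\mathcal X_{\rm LA}(\kappa)\subseteq\mathcal X_{\rm SSLA}(\kappa)=\mathcal X_{\rm SFLA}(\kappa)\subseteq\mathcal X_{\rm Exact}.
$$

*The total number of inequalities, equations and ancillary variables in SSLA is at most*

$$
P+3+(2D)^{O(D^2)}(B+2)^{2D+4}\sqrt{gkP}\,\log(2k).
$$

*For fixed $D$, SSLA can be constructed from $(\zeta_{ip})$ and $\kappa$ with a number of arithmetic operations polynomial in $N$, $P$ and $B$.*

If $\kappa$ takes $t$ distinct values, then $g\le t\min\{2^P,(P+1)^D\}$. The bound is thus polynomial in $P$ when the sets $[N]_p$ have bounded overlap. For fixed $P$, the overlap is unrestricted.

**Corollary 1.** *Fix $P$, and let $\kappa$ take a bounded number of values, as when $\kappa=\mathbf 1$ or $\kappa$ is binary.*

*(i) SSLA has size $O(B^{2P+4}\sqrt k\log(2k))$.*

*(ii) Suppose the samples are i.i.d., and each $\zeta_{1p}-\zeta_{1q}$ with $0\le q<p\le P$ either is constant or has a bounded density and a finite mean. Then, almost surely, the size is $O(\sqrt{\epsilon N}\log^{2P+5}N)$ as $N\to\infty$.*

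The radius appears in (5) only on the right-hand side of one inequality. The same bounds therefore hold for the radius maximization model of Zhou et al. (2024), in which $\theta$ is a variable.

#### 3.2.2. Optimality of the Exponent

Choosing a different region between LA and the exact region cannot lower the exponent.

**Theorem 2.** *For all $P\ge2$, $N$ and $\epsilon$ with $k\ge1$, there is an instance with $B=O(\log(kP))$ on which the following holds. Every linear description of a set $\mathcal Y$ with $\mathcal X_{\rm LA}(\mathbf 1)\subseteq\mathcal Y\subseteq\mathcal X_{\rm Exact}$ has size at least*

$$
\tfrac12\sqrt{k(P-1)}-2P,
$$

*and has at least $k(P-1)$ nonzero coefficients.*

For fixed $P\ge2$ and polylogarithmic precision, the worst-case size needed for guarantee (4) at $\kappa=\mathbf 1$ is therefore $\sqrt k$, up to polylogarithmic factors. The second bound shows that the saving in constraints and variables cannot extend to nonzero coefficients.

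## 4. Instances with a Violation Margin

In the instance of Theorem 2, no feasible decision is violated by any sample. When a feasible point is violated in every row, there is room between SFLA and the exact region, and this room allows samples to be discarded.

**Theorem 3.** *Suppose that $\bar y\in\mathbb R^P$ satisfies (2) and that, for some $\delta\in(0,1]$,*

$$
\sum_{i\in[N]}(\zeta_{ip}-\bar y_p)^+\ge\delta\,\epsilon N(\bar y_p-\tau_p)\qquad\text{for all }p\in[P]. \tag{6}
$$

*Then some set $\mathcal Y$ with $\mathcal X_{\rm SFLA}(\mathbf 1)\subseteq\mathcal Y\subseteq\mathcal X_{\rm Exact}$ has a linear description of size $O(P^3\delta^{-2}\log^2(2k))$.*

The vector $\bar y$ need not come from a decision $x$. For example, fix $P,\epsilon,\theta$, and take i.i.d. samples with every $\zeta_{1p}$ unbounded above. Choose $C$ so that $\max_p\zeta_{1p}>C-2\theta/\epsilon$ has probability below $\epsilon/2$. By the law of large numbers, $\bar y=C\mathbf 1$ almost surely satisfies (2) with $s=2\theta/\epsilon$ for all large $N$. It also satisfies (6) for all large $N$, with a fixed $\delta>0$. The size is then $O(\log^2N)$.

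The proof uses standard importance sampling (see Rafiey and Yoshida 2022). It also uses the fact that W-CVaR and the exact constraint differ by the total violation (see Wang et al. 2026).

## 5. Conclusion

For a fixed number of requirements, the guarantee of SFLA can be achieved with about $\sqrt{\epsilon N}$ constraints, and this exponent is optimal. The result is asymptotic. The constants in Theorem 1 are large, and we make no claim about solver times. It remains open whether the dependence on the precision can be removed, whether the dependence on $P$ can be made polynomial for all data, and whether the square-root bound holds when $\kappa$ has many distinct entries.

## Appendix. Proofs

We first prove four lemmas in the setting of Proposition 1. Subtract $c_1$ from $z$ and from every $c_i$, and rescale by a positive factor. We may then assume that

- $|c_{ip}-c_{iq}|<2^B$ for all $i,p,q$;
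- for fixed $p,q$, any two of the numbers $c_{ip}-c_{iq}$ are equal or at least $1$ apart.

Let $Z=\{z:|z_p-z_q|\le2^B\text{ for all }p,q\}$. Given $z\in\mathbb R^m$, put $z'_p=\min\{z_p,\ 2^B+\min_qz_q\}$. A row whose coordinate is lowered attains no maximum in $H$, either before or after the change. Hence $z'\le z$, $z'\in Z$ and $H(z')=H(z)$.

Define the slacks and their differences by

$$
e_{ip}(z)=\max_q(c_{iq}-z_q)-(c_{ip}-z_p)\ge0,
$$

$$
\gamma_{pq}(i,z)=e_{iq}(z)-e_{ip}(z)=(c_{ip}-c_{iq})-(z_p-z_q).
$$

A *product* is a function $u(z)v(\sigma)$ with $u\ge0$ on $Z$ and $v\ge0$. To prove Proposition 1, it suffices to write

$$
H(z)-\ell_\sigma(z)=\sum_ie_{i\sigma(i)}(z),\qquad z\in Z, \tag{7}
$$

as a sum of $M$ products. The first factors, evaluated at $z'$, then form $\lambda$.

**Removing rows.** Write $\langle w\rangle_j=\lfloor2^{-j}w\rfloor$. For $(i,z)\in[n]\times Z$, set $S_{B+1}=[m]$. For $j=B,\dots,0$ and $p,q\in S_{j+1}$, say that $p$ *removes* $q$ at level $j$ if

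$$
\langle c_{ip}-c_{iq}\rangle_j-\langle z_p-z_q\rangle_j\ge2. \tag{8}
$$

Let $S_j$ consist of the rows of $S_{j+1}$ that are not removed.

**Lemma 1.** *If $p$ removes $q$ at level $j$, then $\gamma_{pq}(i,z)>2^j$. Each $S_j$ contains all rows of zero slack, and $e_{iq}(z)<2^{j+1}$ for all $q\in S_j$.*

*Proof.* The left side of (8) differs from $2^{-j}\gamma_{pq}$ by less than $1$. This gives the first claim, so a row of zero slack is never removed. Taking such a row as $p$ gives the last claim for $j\le B$. For $j=B+1$, it follows from the normalization and the definition of $Z$. ∎

**Nodes.** The *level-$l$ record* of $(i,z)$ lists the following for each $j=B,\dots,l$:

- the set $S_j$;
- the *sample entries* $\langle c_{ip}-c_{iq}\rangle_j$ for $p,q\in S_{j+1}$;
- the *point entries* $\langle z_p-z_q\rangle_j$ for $p,q\in S_{j+1}$.

A *node* $\nu$ is a record that occurs for some $(i,z)$. Its level is $l_\nu$ and its last set is $S_\nu$. The root is the empty record, with level $B+1$ and set $[m]$.

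Let $I_\nu\subseteq[n]$ be the set of samples having the listed sample entries, and $Z_\nu\subseteq Z$ the set of points having the listed point entries. The entries determine the removals, so the pairs with record $\nu$ are exactly those in $I_\nu\times Z_\nu$. By Lemma 1, $|\gamma_{pq}|<2^{j+2}$ for $p,q\in S_{j+1}$. Corresponding sample and point entries thus differ by at most $4$.

**Colors.** A level $j$ of a non-root node $\nu$ is *critical* if $j=l_\nu$ or $S_j\neq S_{j+1}$. There are at most $m$ critical levels. The *color* of $\nu$ consists of $l_\nu$, the sets $S_j$, and the residues modulo $16$ of all entries at critical levels. The root has its own color.

For $w\in\mathbb R^m$ and a positive integer $C$, the array $(\lfloor w_p-w_q\rfloor\bmod C)_{p,q}$ is determined by the residues of the $\lfloor w_p\rfloor$ and the weak order of the fractional parts. It therefore takes at most $(Cm)^m$ values. The sets $S_j$ are determined by the level, if any, at which each row is removed. So the number of colors is at most

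$$
T=(B+2)^{m+1}(16m)^{2m^2}.
$$

**Lemma 2.** *Let $\mu\ne\mu'$ be nodes of the same color.*

*(a) $I_\mu\cap I_{\mu'}=\emptyset$ and $Z_\mu\cap Z_{\mu'}=\emptyset$.*

*(b) Let $p\in[m]$. After possibly exchanging $\mu$ and $\mu'$, there is a node $\nu$ with*

$$
l_\nu\ge l_\mu,\qquad p\notin S_\nu,\qquad Z_\mu\subseteq Z_\nu,\qquad I_{\mu'}\subseteq I_\nu .
$$

*Proof.* Write $S_j$ for the sets common to $\mu$ and $\mu'$. The entries at a noncritical level are indexed by the same pairs as those at the next lower critical level, and are determined by them. Hence the two records differ at some critical level. Let $j$ be the highest such level. Let $j^+$ be the next higher critical level, or $B+1$ if there is none. The records agree at all levels $\ge j^+$, and

$$
S_{j^+}=\dots=S_{j+1}. \tag{9}
$$

In both records, a sample entry minus the corresponding point entry lies in $[-4,4]$. At level $j$ these differences agree modulo $16$, so they are equal. Thus, for some $q,q'\in S_{j+1}$, both the sample entries and the point entries of $\mu$ and $\mu'$ for $(q,q')$ differ by a nonzero multiple of $16$. This proves (a).

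For (b), if $p\notin S_{j+1}$, take for $\nu$ the common record at level $j^+$.

Suppose now that $p\in S_{j+1}$. Pick $i\in I_\mu$ and $i'\in I_{\mu'}$, and let $\Delta=c_{i'}-c_i$. Then $|\Delta_q-\Delta_{q'}|>15\cdot2^j$. One of these two rows, say $q$, therefore satisfies $|\Delta_q-\Delta_p|>7\cdot2^j$. After possibly exchanging the nodes, $\Delta_q-\Delta_p>7\cdot2^j$. Pick $z\in Z_\mu$. Then

$$
e_{i'p}(z)\ge\gamma_{qp}(i',z)=\gamma_{qp}(i,z)+\Delta_q-\Delta_p>-4\cdot2^j+7\cdot2^j>2^{j+1}.
$$

Let $\nu$ be the level-$j$ record of $(i',z)$. By Lemma 1, $p\notin S_\nu$.

Down to level $j^+$, the record $\nu$ coincides with $\mu$ and $\mu'$. At levels $j^+-1,\dots,j$, its entries involve only pairs in $S_{j^+}$. By (9), these pairs are also listed in $\mu$ and $\mu'$ at those levels. So every point entry of $\nu$ is a point entry of $\mu$, and every sample entry of $\nu$ is a sample entry of $\mu'$. The two inclusions follow. ∎

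**Heavy nodes.** Fix an integer $b\in[1,n]$, and call $\nu$ *heavy* if $|I_\nu|\ge b$. The root is heavy. By Lemma 2(a), there are at most $Tn/b$ heavy nodes, and each $z$ lies in at most $T$ sets $Z_\nu$.

For a heavy node $\nu$ of level $l\ge1$, split $I_\nu$ into classes according to the array $(\langle c_{ip}-c_{iq}\rangle_{l-1})_{p,q\in S_\nu}$. On $I_\nu$, each entry of this array takes at most two consecutive values, so it is determined by its parity. There are thus at most $(2m)^m$ classes. Let $J_\nu$ be the union of the classes with fewer than $b$ samples. Then

$$
|J_\nu|\le b':=(2m)^mb .
$$

For a heavy node of level $0$, put $J_\nu=I_\nu$.

The classes are the sample sets of the records that extend $\nu$ by one level. Hence $(i,z)\in J_\nu\times Z_\nu$ exactly when $\nu$ is the last heavy record of $(i,z)$. In particular, the sets $J_\nu\times Z_\nu$ partition $[n]\times Z$.

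For a heavy node $\mu$, define

$$
E_\mu=\bigcup\big\{I_\nu\times([m]\setminus S_\nu):\ \nu\text{ heavy},\ l_\nu\ge l_\mu,\ Z_\mu\subseteq Z_\nu\big\},
$$

$$
\rho_\mu(\sigma)=|\{i:(i,\sigma(i))\in E_\mu\}|.
$$

The count $\rho_\mu(\sigma)$ measures slack that $\sigma$ is certain to incur throughout $Z_\mu$.

**Lemma 3.** *There are maps $\pi_\mu:[m]\to S_\mu$ such that (7) equals a sum of at most $(m+1)Tn/b$ products plus*

$$
\sum_{\mu\text{ heavy}}1_{Z_\mu}(z)\Big[L_\mu(z,\sigma)+\frac{2^{l_\mu}}T\rho_\mu(\sigma)\Big],\qquad L_\mu(z,\sigma)=\sum_{i\in J_\mu}e_{i,\pi_\mu(\sigma(i))}(z). \tag{10}
$$

*Proof.* Let $\nu$ be heavy. Put $\pi_\nu(q)=q$ for $q\in S_\nu$. For $q\notin S_\nu$, let $j_{\nu q}\ge l_\nu$ be its removal level. Pass from $q$ to a row that removes it according to the record $\nu$, and repeat. The slack strictly decreases, so the process ends at a row $p=\pi_\nu(q)\in S_\nu$. By Lemma 1, $\gamma_{pq}>2^{j_{\nu q}}$ on $I_\nu\times Z_\nu$.

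Set $\underline c_{\nu q}=\min_{i\in I_\nu}(c_{ip}-c_{iq})$ and $w_{\nu q}(z)=\underline c_{\nu q}-z_p+z_q$. On $I_\nu\times Z_\nu$ we have

$$
e_{iq}(z)=e_{ip}(z)+(c_{ip}-c_{iq}-\underline c_{\nu q})+w_{\nu q}(z),\qquad w_{\nu q}(z)>2^{j_{\nu q}} .
$$

The middle term is nonnegative and independent of $z$. Summing over the partition shows that (7) equals

$$
\sum_{\nu\text{ heavy}}1_{Z_\nu}(z)\Big[L_\nu(z,\sigma)+A_\nu(\sigma)+\sum_{q\notin S_\nu}w_{\nu q}(z)\,n_{\nu q}(\sigma)\Big], \tag{11}
$$

where $A_\nu\ge0$ and $n_{\nu q}(\sigma)=|\{i\in J_\nu:\sigma(i)=q\}|$.

Fix $z$ and a heavy $\mu$ with $z\in Z_\mu$. Let $(i,q)\in E_\mu$, and let $\nu_0$ be a node witnessing this in the definition of $E_\mu$. The last heavy record $\nu$ of $(i,z)$ extends or equals $\nu_0$. Hence $J_\nu\times\{q\}\subseteq E_\mu$, $q\notin S_\nu$ and $j_{\nu q}\ge l_\mu$. So $E_\mu$ is a disjoint union of nonempty sets $J_\nu\times\{q\}$ with $z\in Z_\nu$ and $j_{\nu q}\ge l_\mu$.

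For each of these pairs $(\nu,q)$, subtract $2^{l_\mu}/T$ from $w_{\nu q}(z)$. This takes exactly $2^{l_\mu}\rho_\mu(\sigma)/T$ out of (11). Do so for every heavy $\mu$ with $z\in Z_\mu$. There are at most $T$ of them, so each $w_{\nu q}(z)$ loses at most $2^{j_{\nu q}}$ and stays nonnegative. The reduced values depend only on $z$. Together with $A_\nu$, they give at most $m+1$ products per heavy node, and what remains is (10). ∎

Put

$$
\Lambda=4(m+2)Tb',\qquad R=2m^2\Lambda/b=m^{O(m)}T .
$$

Call a heavy node $\mu$ *poor* for $\sigma$ if $\rho_\mu(\sigma)<\Lambda$.

**Lemma 4.** *For every assignment $\sigma$, each color has at most $R$ poor nodes.*

*Proof.* Label each poor node $\mu$ with a row to which $\sigma$ assigns at least $b/m$ samples of $I_\mu$. Suppose that $h\geq1$ poor nodes of one color have label $p$.

For any two of them, the node $\nu$ of Lemma 2(b) is heavy. Hence $I_{\mu'}\times\{p\}\subseteq E_\mu$ or $I_\mu\times\{p\}\subseteq E_{\mu'}$. By averaging, one of the $h$ nodes, say $\mu$, satisfies the first inclusion for at least $(h-1)/2$ others. Their sample sets are disjoint, so

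$$
\frac{h-1}2\cdot\frac bm\le\rho_\mu(\sigma)<\Lambda .
$$

Since $\Lambda/b$ is an integer, $h\le2m\Lambda/b$. Summing over the $m$ labels proves the claim. ∎

### Proof of Proposition 1

We write (10) as a sum of products, one color at a time. Fix a color, with level $l$ and last set $S$. All nodes below are heavy and have this color.

Suppose first that $l=0$. For $p,q\in S$, the numbers $c_{ip}-c_{iq}$ with $i\in I_\mu$ have the same integer part, so they are equal. Since $S$ contains all rows of zero slack, $e_{ip}(z)$ does not depend on $i\in I_\mu$ when $p\in S$ and $z\in Z_\mu$. The term of $\mu$ in (10) is then a sum of at most $m+1$ products.

From now on, let $l\ge1$.

*Step 1: the code.* Let $\eta=\lceil\log(2n)\rceil$, and choose a prime $Q\in[2R\eta,4R\eta]$. There are at most $n$ nodes, so we can give them distinct polynomials of degree less than $\eta$ over $\mathbb F_Q$. Their graphs $F_\mu\subseteq\mathbb F_Q^2$ satisfy

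$$
|F_\mu|=Q,\qquad |F_\mu\cap F_{\mu'}|\le Q/(2R)\quad(\mu\ne\mu').
$$

Given $\sigma$, Lemma 4 shows that the graph of each poor node $\mu$ has at least $Q/2$ points lying on no other poor node's graph. Let $\omega_\mu$ be the uniform probability measure on these points. It depends on $\sigma$ but not on $z$.

*Step 2: the shared products.* List each $J_\mu$ as $i(\mu,1),\dots,i(\mu,|J_\mu|)$, and fix $p_0\in S$. For a slot $t\in[b']$ and a row $p\in S$, set

$$
\beta^\mu_{tp}(\sigma)=\begin{cases}1\{\pi_\mu(\sigma(i(\mu,t)))=p\},&t\le|J_\mu|,\\ 1\{p=p_0\},&t>|J_\mu|.\end{cases}
$$

For $(a,t,p)\in\mathbb F_Q^2\times[b']\times S$, define the nonnegative functions

$$
u_{atp}(z)=\sum_{\mu:\ a\in F_\mu,\ t\le|J_\mu|}1_{Z_\mu}(z)\,e_{i(\mu,t),p}(z),\qquad v_{atp}(\sigma)=\sum_{\mu'\text{ poor}}\omega_{\mu'}(a)\,\beta^{\mu'}_{tp}(\sigma).
$$

Expanding the products gives

$$
\sum_\mu1_{Z_\mu}(z)L_\mu(z,\sigma)=\sum_{a,t,p}u_{atp}(z)v_{atp}(\sigma)+\sum_\mu1_{Z_\mu}(z)X_\mu(z,\sigma), \tag{12}
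$$

where the errors are

$$
X_\mu(z,\sigma)=\sum_{t\le|J_\mu|}\sum_{p\in S}\alpha^\mu_{tp}\,e_{i(\mu,t),p}(z),\qquad \alpha^\mu=\beta^\mu-\sum_{\mu'\text{ poor}}\omega_{\mu'}(F_\mu)\,\beta^{\mu'} .
$$

Let $\bar\omega_\mu=\sum_{\mu'\text{ poor}}\omega_{\mu'}(F_\mu)$. If $\mu$ is poor, then $\omega_{\mu'}(F_\mu)=1\{\mu'=\mu\}$, so $\bar\omega_\mu=1$ and $X_\mu=0$. Otherwise, each $\omega_{\mu'}(F_\mu)$ is at most $1/R$, so $\bar\omega_\mu\le1$. In both cases, for every $t$,

$$
|\alpha^\mu_{tp}|\le1,\qquad \sum_p|\alpha^\mu_{tp}|\le2,\qquad \sum_p\alpha^\mu_{tp}=1-\bar\omega_\mu\in[0,1]. \tag{13}
$$

*Step 3: each error has low rank.* Fix $z^\mu\in Z_\mu$, and let $\Delta_p(z)=(z_p-z_{p_0})-(z^\mu_p-z^\mu_{p_0})$. For $i\in I_\mu$, $z\in Z_\mu$ and $p\in S$,

$$
e_{ip}(z)=e_{ip_0}(z)+\gamma_{p_0p}(i,z^\mu)+\Delta_p(z).
$$

By Lemma 1, the three terms have absolute values at most $2^{l+1}$, $2^{l+1}$ and $2^{l+2}$. The last sum in (13) does not depend on $t$, so

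$$
X_\mu=(1-\bar\omega_\mu)\sum_{i\in J_\mu}e_{ip_0}(z)+\sum_{t,p}\alpha^\mu_{tp}\,\gamma_{p_0p}(i(\mu,t),z^\mu)+\sum_{p\in S}\Delta_p(z)\sum_t\alpha^\mu_{tp},
$$

where $t$ runs up to $|J_\mu|\le b'$. The middle sum depends only on $\sigma$. Thus $X_\mu$ has at most $m+2$ terms, each a function of $z$ times a function of $\sigma$. By (13), on $Z_\mu$ we can write

$$
X_\mu(z,\sigma)=2^{l+2}b'\sum_{r=1}^{m+2}\phi_r(z)\psi_r(\sigma),\qquad|\phi_r|\le1,\quad|\psi_r|\le1 .
$$

*Step 4: absorbing the errors.* Let $\chi(\sigma)=0$ if $\mu$ is poor and $\chi(\sigma)=1$ otherwise. Then $X_\mu=\chi X_\mu$ and $\rho_\mu\ge\chi\Lambda$. Since $2^l\Lambda/T=(m+2)2^{l+2}b'$,

$$
X_\mu+\frac{2^l}T\rho_\mu=\frac{2^l}T(\rho_\mu-\chi\Lambda)+2^{l+2}b'\chi\sum_{r=1}^{m+2}(1+\phi_r\psi_r).
$$

Now use the identity

$$
1+\phi\psi=\tfrac12(1+\phi)(1+\psi)+\tfrac12(1-\phi)(1-\psi).
$$

It shows that $1_{Z_\mu}(X_\mu+2^l\rho_\mu/T)$ is a sum of at most $2m+5$ products. Together with (12), this expresses the color's contribution to (10) as a sum of products.

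*Step 5: counting.* Including the products of Lemma 3, we have used at most $3m+6$ per heavy node and $mQ^2b'$ per color. Hence

$$
M\le(3m+6)\frac{Tn}b+TmQ^2b'\le m^{O(m)}\Big(\frac{Tn}b+T^3\eta^2b\Big).
$$

If $\sqrt n\ge T\eta$, take $b=\lceil\sqrt n/(T\eta)\rceil$, which gives $M\le m^{O(m)}T^2\eta\sqrt n$. Otherwise, use the $mn\le mT\eta\sqrt n$ products $e_{ip}(z)1\{\sigma(i)=p\}$ directly. Substituting the value of $T$ completes the proof. ∎

### Proof of Theorem 1

For fixed $y$ and $s\ge0$, the least value of $r_i$ allowed by the sign and sample constraints of (3) is

$$
\max\Big\{0,\ \max_{p\in\Gamma_i}\big(s+\kappa_i(\zeta_{ip}-y_p)\big)\Big\}.
$$

These values sum to $n_0s+\sum_U\kappa_UH^U(\hat z^U)$, where $\hat z^U_0=0$ and $\hat z^U_p=y_p-s/\kappa_U$.

Suppose that (3) holds. Take $h_U=H^U(\hat z^U)$, and obtain $z^U$ and $\lambda^U$ from Proposition 1. This solves (5).

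Conversely, (5) gives $h_U\ge\ell^U_\sigma(z^U)$ for all $\sigma$. Since $H^U$ is nonincreasing, $h_U\ge H^U(z^U)\ge H^U(\hat z^U)$, so (3) is solvable. The two regions coincide, and (4) gives the inclusions.

A group has $m\le D+1$ rows, at most $k$ samples, and precision at most $B$. It contributes $M+m$ inequalities and $M+m+1$ variables. Its equations are consistent, so at most $M+m+1$ of them are independent. The size bound follows from $\sum_U|U|\le kP$, which gives $\sum_U\sqrt{|U|}\le\sqrt{gkP}$.

Finally, fix $D$. A group of $n$ samples has at most $Tn$ nodes. They can be listed level by level, because each point entry is within $4$ of its sample entry. Each $Z_\nu$ is defined by weak and strict difference constraints in $m$ variables. Finding a point of $Z_\nu$ and testing inclusions therefore take polynomial time, and so does evaluating $v(\sigma)$ for a given $\sigma$.

There are at most $(n+1)^m$ vectors of row counts $(|\sigma^{-1}(p)|)_p$. For each, a transportation problem gives an assignment maximizing $\sum_ic_{i\sigma(i)}$. These assignments already attain $\max_\sigma\ell_\sigma(z)$ at every $z$, so the argument above needs only their equations. Gaussian elimination selects an independent subset. ∎

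### Proof of Corollary 1

Part (i) follows from $D\le P$ and $g=O(1)$.

For part (ii), let $W_i=\zeta_{ip}-\zeta_{iq}$ be nonconstant. By the density bound, some two of $W_1,\dots,W_N$ are within $N^{-4}$ of each other with probability $O(N^{-2})$. By Markov's inequality, $\max_i|W_i|\ge N^3$ with probability $O(N^{-2})$. The Borel–Cantelli lemma gives $B=O(\log N)$ almost surely. ∎

### Proof of Theorem 2

We use the transcendence-degree argument of Fiorini et al. (2012).

Take the Euclidean norm, $\mathcal X=[0,4]^P$, $\mathcal S(x)=\{\xi:\xi\le x\}$ and $\theta=\epsilon$. Then $y=x$ and $\zeta_i=\xi_i$. For $i\le k$, choose numbers $\zeta_{ip}$ that are algebraically independent over $\mathbb Q$ and satisfy

$$
\Big|\zeta_{ip}-\frac12-\frac{ip}{4kP}\Big|\le\frac1{32kP}.
$$

For $i>k$, put $\zeta_i=0$. The nonzero differences defining the precision lie in $[1/(8kP),1]$, so $B=O(\log(kP))$.

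If some $f_i(x)<0$, then some $x_p<1$. All values $f_{i'}(x)^+$ are then below $1$, and (2) fails. So $f_i^+=f_i$ on $\mathcal X_{\rm Exact}$, which gives $\mathcal X_{\rm LA}(\mathbf 1)=\mathcal X_{\rm Exact}$. Hence $\mathcal Y$ is the polytope

$$
\{x\in[0,4]^P:\Phi(x)\ge\epsilon N\},\qquad \Phi(x)=\sum_{i\le k}f_i(x)+(\epsilon N-k)\min_px_p .
$$

Fix $i\le k$ and $p\ge2$, and consider the face on which $x_q=4$ for all $q\notin\{1,p\}$. Where $x_1,x_p<3$, only rows $1$ and $p$ attain the minima. There,

$$
\Phi(x)=\epsilon Nx_1+\Psi(x_p-x_1),
$$

where $\Psi$ is concave and piecewise linear. It has a kink at $t^*=\zeta_{ip}-\zeta_{i1}\in(0,\frac12)$, and $\Psi(t^*)\in[-k,0]$. The point with

$$
x_1=1-\Psi(t^*)/(\epsilon N)\in[1,2],\qquad x_p=x_1+t^*
$$

is therefore a vertex of this face, and so of $\mathcal Y$. It follows that the vertex coordinates of $\mathcal Y$ generate a field of transcendence degree at least $k(P-1)$.

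The vertices of a projection have coordinates in the field generated by the coefficients of the projected system, for instance by Fourier–Motzkin elimination. The constraints defining $\mathcal X$ are rational. So every description has at least $k(P-1)$ nonzero coefficients.

Now let a description have $M$ inequalities, including the $2P$ that define $\mathcal X$. On the affine space given by its equations, the slack vector $\lambda\in\mathbb R^M$ determines $x$ affinely, since otherwise $\mathcal Y$ would contain a line. Thus

$$
\mathcal Y=\{A\lambda+a:\lambda\ge0,\ E\lambda=e\}
$$

with at most $M$ equations. This representation involves at most $(M+1)(M+P)\le4M^2$ numbers. Hence $4M^2\ge k(P-1)$, which gives the stated bound on the size $M-2P$. ∎

### Proof of Theorem 3

For $z\ge\tau$, define

$$
A(z)=\{i:\zeta_{ip}>z_p\text{ for some }p\},\qquad V(z)=\sum_i\max_p(\zeta_{ip}-z_p)^+=\int_0^\infty|A(z+t\mathbf 1)|\,dt .
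$$

Sort each $[N]_p$ by decreasing $\zeta_{ip}$. Each $A(z)$ is a union of initial segments of these lists, so there are at most $(k+1)^P$ such sets. For a sample with $\Gamma_i\neq\emptyset$, let $h_i$ be its earliest position in any list. Then $i\in A(z)$ implies $|A(z)|\ge h_i$.

Put $C=27\delta^{-2}\ln(8(k+1)^P)$. Keep each such sample independently with probability $\min\{1,C/h_i\}$. Let $w_i$ be the reciprocal of this probability if the sample is kept, and let $w_i=0$ for all other samples.

For a nonempty $A=A(z)$, the sum $\sum_{i\in A}w_i$ has mean $|A|$, and its nonconstant terms are at most $|A|/C$. By the Chernoff bound, it deviates from $|A|$ by more than $\delta|A|/3$ with probability at most $2e^{-\delta^2C/27}$. With probability at least $3/4$, no set has such a deviation.

The expected number of kept samples is at most $CP(1+\ln k)$. By Markov's inequality, some outcome has no such deviation and keeps at most $2CP(1+\ln k)$ samples. Fix this outcome, and set

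$$
\widetilde V(z)=\frac1{1+\delta/3}\sum_iw_i\max_p(\zeta_{ip}-z_p)^+ .
$$

Integrating over $t$, and using $\delta\le1$, gives $V/(1+\delta)\le\widetilde V\le V$ on $\{z\ge\tau\}$.

Let $\mathcal Y$ consist of the $x\in\mathcal X$ for which some $s\ge0$ satisfies

$$
y-s\mathbf 1\ge\tau,\qquad \widetilde V(y-s\mathbf 1)\le\epsilon Ns-\theta N. \tag{14}
$$

This set has a linear description with $P+1$ inequalities per kept sample and $P+2$ others, which is the stated size. With $V$ in place of $\widetilde V$, condition (14) defines $\mathcal X_{\rm SFLA}(\mathbf 1)$. Hence $\mathcal X_{\rm SFLA}(\mathbf 1)\subseteq\mathcal Y$.

For safety, suppose that (14) holds. If $y\ge\bar y$, then (2) holds by monotonicity. Otherwise $y_p<\bar y_p$ for some $p$, so $s\le\bar y_p-\tau_p$. Condition (6) then gives

$$
V(y)\ge\sum_i(\zeta_{ip}-\bar y_p)^+\ge\delta\epsilon Ns .
$$

For $s\ge0$ we have $(s-f^+)^+=(s-f)^+-(-f)^+$. Therefore

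$$
\sum_i\big(s-f_i(y)^+\big)^+=V(y-s\mathbf 1)-V(y)\le(1+\delta)(\epsilon Ns-\theta N)-\delta\epsilon Ns\le\epsilon Ns-\theta N .
$$

This is (2), so $\mathcal Y\subseteq\mathcal X_{\rm Exact}$. ∎
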